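# Exact Limits of Robustness for Contraction-Aware Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control contraction metric (CCM) certifies a tracking policy with an explicit tolerance to model error. Contraction-aware reinforcement learning (CARL) replaces that policy by one that maximizes a discounted reward $1-\phi(e)$, where $e$ is the CCM distance to the reference. Its robustness guarantee, however, assumes that the new policy outperforms the certified one. We determine when this assumption can be removed, for exactly optimal policies of sampled models and $C^1$ costs $\phi$ with positive slope. For each discount factor $\gamma$, optimal policies keep the mean-error bound and stability margin of the CCM, on all models and at all contraction factors $r$, if and only if $\log\phi'(e)$ is a nondecreasing concave function of $\log e$. Quadratic and Huber costs qualify. The CARL cost does not, and neither does $e^2+e^4$. For the CARL reward, with $\gamma r^2\ge4/5$ and initial error inside the certified tube, we find the exact level of model error above which the worst-case mean error is infinite. With unbounded inputs, no bounded reward in this class has a positive guaranteed margin. Both failures occur on planar linear systems.

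## I. Introduction

A tracking policy designed on a model must also work on a plant that differs from the model. Control contraction metrics [2], [3] make this requirement quantitative. If the metric contracts by a factor $r$ per step and the one-step model error is at most $(1-r)\rho$, then the contracting policy brings the tracking error asymptotically into a tube of radius $\rho$.

Cho, Tsukamoto, and Tran [1] observe that such policies are myopic. Their algorithm, CARL, instead maximizes the discounted reward $1/(1+e^2)$. They show that optimal policies converge to the reference for every discount factor, and their Theorem 3 transfers the tube bound to these policies. However, that theorem assumes that the optimal policy accumulates less tracking error than the contracting policy. Optimality on the model does not imply this comparison on the plant.

In this paper, we determine how much robustness follows from optimality alone. Our key idea is to express the value function as an equivalent tracking error. The shape of the reward decides whether this quantity is 1-Lipschitz in the metric. When it is, the optimal policy can inherit the bounds of the contracting policy with no loss in the constants. Matching constructions show where this stops.

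### A. Contributions

1. We characterize the $C^1$ costs with positive slope for which optimal policies inherit the disturbance gain, mean-error bound, and stability margin of every CCM (Theorem 1). The condition does not depend on the discount factor.
2. For the CARL reward, with $\gamma r^2\ge4/5$ and initial error at most $\rho$, we find the exact tube radius at which the worst-case mean error becomes infinite (Theorem 2). For $\gamma=0.99$ and $r=0.975$, this error equals $\rho$ for $\rho\le0.24$ and is infinite for $\rho\ge0.26$.
3. With unbounded inputs, we show that every bounded reward in this class has guaranteed margin zero, even if the uniformly positive definite metric in the reward is chosen freely (Theorem 3).

### B. Organization

Section II reviews related work and Section III gives preliminaries. Section IV presents the characterization, Section V treats bounded rewards, and Section VI discusses limitations. Proofs are in the Appendix.

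### C. Notation

| Symbol | Description |
|---|---|
| $\lvert\cdot\rvert$, $d$ | Euclidean norm and CCM distance |
| $r$, $\gamma$ | Contraction and discount factors, both in $(0,1)$ |
| $e_t$, $\bar e$ | Tracking error and its long-run mean |
| $w_t$, $\rho$ | One-step model error and tube radius |
| $\phi$, $V_t$ | Cost shape and optimal cost-to-go |

## II. Related Works

### A. Robustness of Optimal Controllers

Guaranteed margins are classical for linear-quadratic and nonlinear optimal regulators [4], [5]. Doyle [6] shows that they disappear under output feedback, and Grimm et al. [7] give nonrobust nonlinear predictive controllers. Theorem 3 is in this tradition, but it concerns state feedback, an infinite horizon, and an unconstrained stable linear system.

For discounted costs, Postoyan et al. [8] establish stability when the discount factor is close to one. Moldenhauer et al. [9] give explicit mismatch bounds for quadratic costs. These need no contraction metric, but they depend on the discount factor and on a Lipschitz constant of the model. Lin et al. [10] give an undiscounted criterion that depends on the Hessian of the value function. These are sufficient conditions. We know of no earlier necessary and sufficient condition on the shape of the cost.

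### B. Stability Certificates as Rewards

Westenbroek et al. [11] and Olkin et al. [12] build rewards from control Lyapunov functions. The latter obtain input-to-state stability on a compact sublevel set, with a gain given by a modulus of continuity of the value function. Zinage et al. [13] prove a tube bound for learned policies that themselves satisfy a contraction inequality. We impose no such inequality on the optimal policy. Pfrommer et al. [14] relate incremental stability of a given policy to regularity of its value functions.

Our proofs use several known ideas. Comparing the value function with the cost of a certified policy follows [1], [12]. Tracking an earlier optimal trajectory is standard in robust predictive control [15]. The curvature comparison in Lemma 1 adapts Pratt's argument for certainty equivalents [16]. The converse uses McShane's cone functions [17] and a perturbation argument of Danskin type [18].

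## III. Preliminaries

### A. Dynamical System and Contraction Metric

We consider a sampled model $x_{t+1}=F(x_t,u_t)$ with $x_t\in\mathbb R^n$ and $u_t\in\mathcal U$. Let $d$ be the Riemannian distance of a smooth metric $M(x)\succ0$.

**Assumption 1.** The model is *$r$-contractible*: for all $x,x'$ and $u\in\mathcal U$, there is $u'\in\mathcal U$ with
$$d(F(x,u),F(x',u'))\le r\,d(x,x').$$

This is the sampled form of the CCM certificate that every feasible trajectory can be tracked at a fixed rate [3]. The reference $(x_t^*)$ is a trajectory of the model, and $e_t(x)=d(x,x_t^*)$.

### B. Reinforcement Learning

A *cost shape* is a function $\phi\in C^1[0,\infty)$ with $\phi(0)=0$ and $\phi'>0$ on $(0,\infty)$. The reward is $1-\phi(e)$, so CARL corresponds to $\phi(s)=s^2/(1+s^2)$.

Let $V_t(x)$ be the infimum of $\sum_{k\ge0}\gamma^k\phi(e_{t+k}(x_{t+k}))$ over model trajectories with $x_t=x$. Then
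$$V_t(x)=\phi(e_t(x))+\gamma\inf_{u\in\mathcal U}V_{t+1}(F(x,u)).\tag{1}$$
A policy $\pi_t(x)$ is *optimal* if it always attains this infimum.

### C. Robustness to Model Error

A policy optimized on the model is deployed on another plant, as in the robot experiments of [1]. A *run* is the resulting state sequence $(x_t)$. We write
$$e_t=e_t(x_t),\qquad w_t=d\big(x_{t+1},F(x_t,\pi_t(x_t))\big),\qquad \bar e=\limsup_{T\to\infty}\frac1T\sum_{t<T}e_t .$$
The contracting policy supplied by Assumption 1 satisfies $e_{t+1}\le re_t+w_t$. It therefore has three properties, of which the first implies the other two.

- **Gain.** For all $T$, $(1-r)\sum_{t\le T}e_t\le e_0+\sum_{t<T}w_t$.
- **Tube.** If $w_t\le(1-r)\rho$ for all $t$, then $\bar e\le\rho$.
- **Margin.** If $w_t\le\eta e_t$ for all $t$, with $\eta<1-r$, then $e_t\to0$.

No policy can improve the constant $1-r$ on all models. To see this, take the model $F(x,u)=rx$ on $\mathbb R$ and the plant $x_{t+1}=rx_t+(1-r)\rho$, started at $\rho$.

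Theorem 3 of [1] is stated for the limit of $T^{-1}(\sum_{t<T}e_t^2)^{1/2}$. That quantity is at most $\bar e$ and vanishes on every bounded run. We therefore study $\bar e$, which is what the proof in [1] estimates for the contracting policy. Our lower bounds limit this stronger form of the theorem and do not contradict its statement.

## IV. Main Result: A Characterization of Robust Rewards

### A. The Certainty-Equivalent Error

Define
$$\Phi(s)=\sum_{k\ge0}\gamma^k\phi(r^ks),\qquad \Psi(s)=\gamma\Phi(rs),\qquad g(\tau)=\log\phi'(\exp\tau).$$
The functions $\Phi$ and $\Psi$ are $C^1$ and strictly increasing, and $\Phi=\phi+\Psi$. Assumption 1 gives $V_t(x)\le\Phi(e_t(x))$, so we may define the *certainty-equivalent error*
$$z_t(x)=\Phi^{-1}(V_t(x))\le e_t(x).$$

Fix an optimal policy, and put $e=e_t(x)$, $z=z_t(x)$, and $y=z_{t+1}(F(x,\pi_t(x)))/r$. Equation (1) becomes
$$\phi(e)+\Psi(y)=\Phi(z),\qquad 0\le y\le z\le e,\tag{2}$$
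where $y\le z$ follows from $\phi(e)\ge\phi(z)$.

**Lemma 1** *(Lipschitz Continuity).* Suppose Assumption 1 holds and an optimal policy exists. Let $g$ be concave on $\mathbb R$ and nondecreasing on $(-\infty,\log\bar z)$, where $\bar z\in(0,\infty]$. Then
$$z_t(x')\le z_t(x)+d(x,x')$$
whenever the right-hand side is at most $\bar z$.

**Lemma 2** *(Dissipation).* If $\phi$ is convex, then (2) implies
$$ry+(1-r)e\le z.\tag{3}$$

### B. Necessary and Sufficient Condition

The hypotheses of these two lemmas turn out to be necessary.

**Theorem 1** *(Rewards That Preserve Robustness).* Fix $\gamma\in(0,1)$ and a cost shape $\phi$. The following are equivalent.

(a) The function $g$ is nondecreasing and concave.

(b) For every $r\in(0,1)$, every $r$-contractible model, and every reference, all runs of all optimal policies have the gain property.

(c) Statement (b) holds with the tube property in place of the gain property.

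(d) Statement (b) holds with the margin property in place of the gain property.

If (a) fails, then (c) and (d) fail on a smooth single-input model $F(x,u)=f(x)+Bu$ on $\mathbb R^7$, with $\mathcal U=[0,3]$, that contracts under every constant input. A constant bias in the plant gives an optimal policy an equilibrium outside the tube.

For twice differentiable $\phi$, condition (a) says that the relative Arrow–Pratt coefficient $s\phi''(s)/\phi'(s)$ is nonnegative and nonincreasing.

| Cost $\phi(s)$ | $s\phi''/\phi'$ | Satisfies (a) |
|---|---|---|
| $s^p$, $p\ge1$ | $p-1$ | Yes |
| Huber | $1$, then $0$ | Yes |
| $\sqrt{1+s^2}-1$ | $1/(1+s^2)$ | Yes |
| $s^2+s^4$ | $(1+6s^2)/(1+2s^2)$ | No |
| $\log(1+s^2)$ | $(1-s^2)/(1+s^2)$ | No |
| $s^2/(1+s^2)$ (CARL) | $(1-3s^2)/(1+s^2)$ | No |

Thus convexity is not enough, and the sum of two robust costs need not be robust. In the counterexample, the optimal plan first accepts slightly more error than the contracting policy would, and later recovers it. The bias returns the state to the beginning of the plan after every step, so the recovery never occurs.

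### C. Statistical Robustness

Under (a), the bound of [1, Theorem 3] needs no comparison between the two policies. As in [1], [20], we calibrate by conformal prediction [19].

**Corollary 1** *(Conformal Bound).* Let $\phi$ satisfy (a). Let the model and plant be Euler discretizations, with step $\Delta t$, of vector fields that differ by $\mathbf d(x,u)$. Suppose $M\preceq\overline mI$ and Assumption 1 holds with $r=1-\lambda\Delta t$. Suppose the scores $\sup_t|\mathbf d(x_t,u_t)|$ of $n_{\rm cal}$ calibration runs and of a test run of an optimal policy are exchangeable. For $\alpha\in(0,1)$, let $\mathbf Q$ be the $\lceil(1-\alpha)(n_{\rm cal}+1)\rceil$-th smallest among the calibration scores and $\infty$. Then the test run satisfies
$$\mathbb P\big[\bar e\le\sqrt{\overline m}\,\mathbf Q/\lambda\big]\ge1-\alpha .$$

Here exchangeability concerns the deployed optimal policy, whereas in [1] it concerns the contracting policy.

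## V. Theoretical Results: The Limits of Bounded Rewards

The violation constructed for Theorem 1 may be small. For bounded rewards, it can be arbitrarily large on the planar model
$$p_{t+1}=ap_t+\epsilon v_t,\qquad v_{t+1}=u_t,\qquad a=\sqrt{r^2-\epsilon^2},\tag{4}$$
with $0<\epsilon<r$, state $x=(p,v)$, and reference $x^*=0$. Its state matrix has norm $r$, so Assumption 1 holds with $M=I$ and $u'=u$. It is also the Euler discretization of a system that contracts in $M=I$ at rate $(1-r)/\Delta t$. For this metric, the geodesic reward analyzed in [1] equals the reward implemented there.

### A. The Breakdown Radius of the CARL Reward

Let $\phi(s)=s^2/(1+s^2)$, and fix $r$ and $\gamma$. Let $\mathcal E(\rho)$ be the supremum of $\bar e$ over all $r$-contractible models, references, optimal policies, and runs with
$$e_0\le\rho,\qquad w_t\le(1-r)\rho\quad\text{for all }t.\tag{5}$$
Put $A=\gamma r^2/(1-\gamma r^2)$, and define the *breakdown radius* $\rho_*$ by
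$$\Phi(r\rho_*)=1.$$

**Theorem 2** *(Exact Breakdown Radius).* Suppose $\gamma r^2\ge4/5$. Then $\gamma/A\le\rho_*^2\le\gamma/(A-\gamma)<1/3$, and the following hold.

(i) If $\rho<\rho_*$, then $\mathcal E(\rho)<\infty$. Every run satisfying (5) has $\sup_te_t\le\phi^{-1}(\Phi(r\rho))+(1-r)\rho$.

(ii) If $A\rho^2(1+\rho^2)\le r$, then $\mathcal E(\rho)=\rho$.

(iii) If $\rho>\rho_*$, then $\mathcal E(\rho)=\infty$. Specifically, take (4) with $\mathcal U=[-\rho/\epsilon,\rho/\epsilon]$, and let the plant add the constant $(1-r)\rho$ to $p_{t+1}$. There is $C=C(r,\gamma,\rho)>0$ such that, for all small $\epsilon$, every optimal policy started at $x_0=0$ has $\bar e\ge C/\epsilon$.

(iv) If $\rho\le1/\sqrt3$, then every run satisfying (5) has lower long-run average reward at least $1/(1+\rho^2)$.

The transition is abrupt. As $\gamma r^2\to1$, we have $A\rho_*^2\to1$, so (ii) covers all radii up to $(1-o(1))\rho_*$.

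For example, take $\gamma=0.99$ and $\lambda=0.5$ from [1], with its 20 Hz control rate. Then $r=1-\lambda\Delta t=0.975$ and $A=15.983\ldots$, which give
$$0.248<\rho_*<0.257,\qquad \mathcal E(0.24)=0.24,\qquad \mathcal E(0.26)=\infty .$$

The threshold arises because an excursion of any size costs less than one for a single step. Once gradual correction costs more than one, an excursion that cancels the error becomes preferable. A persistent bias makes these excursions recur, and the mean error is then proportional to the input range. Part (iv) shows that the average reward can remain high while this happens.

### B. Absence of a Guaranteed Margin

Since CARL learns its metric, one might hope that another metric prevents such failures. The next result covers both the geodesic distance and the approximation $\sqrt{x^\top M(x)x}$, for every $M\succeq\underline mI$.

**Theorem 3** *(No Margin for Bounded Rewards).* Fix $r,\gamma\in(0,1)$ and $\eta>0$. Take (4) with $\mathcal U=\mathbb R$ and $\epsilon$ small enough that $5\epsilon\le a^2\eta$. Let the stage cost be $\phi(\ell(x))$, where $\phi$ is a bounded cost shape and $\ell$ is continuous, with $\ell(0)=0$ and $\ell(x)\ge\sqrt{\underline m}\,|x|$ for some $\underline m>0$. Then optimal policies exist, and each of them diverges exponentially from an open set of initial states of the plant
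$$p_{t+1}=ap_t+(\epsilon+\eta)v_t,\qquad v_{t+1}=u_t.$$

The Euclidean model error is at most $\eta|x|$. For $\eta<1-r$, this plant contracts when no control is applied.

## VI. Conclusions

We characterized the cost shapes under which optimal policies keep the mean-error robustness and stability margin of every contraction metric. We also located the breakdown radius of the CARL reward when $\gamma r^2\ge4/5$ and the run starts inside the tube. Replacing its cost by a quadratic or Huber cost removes the breakdown at every discount factor.

Our results are worst-case statements about exactly optimal deterministic policies, with no input penalty in the reward. They do not show that the policies trained in [1] fail. The positive results use the geodesic distance. The converse in Theorem 1 uses an ill-conditioned metric, and the planar examples use weak coupling and large inputs. Future work could consider input penalties, or characterize robust costs at one fixed contraction factor and condition number.

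## Appendix: Omitted Proofs

### Proof of Lemma 1

We first show that (2), with $y>0$ and $z<\bar z$, implies
$$\phi'(e)+\Psi'(y)\le\Phi'(z).\tag{6}$$
Since $g$ is concave, $\phi'$ is locally Lipschitz on $(0,\infty)$. Almost everywhere, $\phi''(s)=\sigma(s)\phi'(s)/s$, where $\sigma(s)$ is the right derivative of $g$ at $\log s$. The function $\sigma$ is nonincreasing, and $\omega:=\sigma(z)/z\ge0$.

For $s\ge z$, we have $\phi''(s)\le\omega\phi'(s)$ almost everywhere. For $s\le z$, each term $\psi_k(s)=\gamma^k\phi(r^ks)$, $k\ge1$, of $\Psi$ satisfies
$$\psi_k''(s)=\sigma(r^ks)\psi_k'(s)/s\ge\omega\psi_k'(s)$$
almost everywhere. Integrating, summing over $k$, and using (2), we get
$$\phi'(e)-\phi'(z)\le\omega[\phi(e)-\phi(z)]=\omega[\Psi(z)-\Psi(y)]\le\Psi'(z)-\Psi'(y).$$
This is (6).

For any triple satisfying (2), let
$$H(\delta)=\Phi^{-1}\big(\phi(e+\delta)+\Psi(y+\delta)\big)\in[y+\delta,e+\delta].$$
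The function $H$ is continuous and increasing, is $C^1$ for $\delta>0$, and has $H(0)=z$. Applying (6) to the shifted triple gives $H'\le1$ wherever $H<\bar z$. Hence
$$\phi(e+\delta)+\Psi(y+\delta)\le\Phi(z+\delta)\qquad\text{if }z+\delta\le\bar z.\tag{7}$$

Now put $\delta=d(x,x')$. Let $(e^{(k)},z^{(k)},y^{(k)})$ be the triples along the optimal model trajectory from $x$ at time $t$. Since $z^{(k+1)}=ry^{(k)}\le rz^{(k)}$, inequality (7) applies with shift $r^k\delta$ and gives
$$\phi(e^{(k)}+r^k\delta)+\gamma\Phi(z^{(k+1)}+r^{k+1}\delta)\le\Phi(z^{(k)}+r^k\delta).$$
By Assumption 1, some model trajectory from $x'$ is within $r^k\delta$ of this trajectory at each step $k$. Multiplying by $\gamma^k$ and summing, we obtain
$$V_t(x')\le\sum_{k\ge0}\gamma^k\phi(e^{(k)}+r^k\delta)\le\Phi(z_t(x)+\delta).\qquad\square$$

### Proof of Lemma 2

If $z=0$, then $e=y=0$. Otherwise, convexity of $\phi$ and $\Psi$ gives
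$$\phi'(z)(e-z)\le\phi(e)-\phi(z)=\Psi(z)-\Psi(y)\le\Psi'(z)(z-y).$$
Moreover,
$$\Psi'(z)=\sum_{k\ge1}(\gamma r)^k\phi'(r^kz)\le\frac r{1-r}\phi'(z).$$
Thus $(1-r)(e-z)\le r(z-y)$, which is (3). $\square$

The converse in Theorem 1 uses the following lemma.

**Lemma 3** *(A Profitable Plan).* If (a) fails, there are $r\in(0,1)$, $s>0$, $b_1>0$, and $b_2,b_3\in\mathbb R$ such that the numbers $\Lambda_k=(\gamma r)^k\Phi'(r^ks)$ satisfy
$$b_1\Lambda_1+b_2\Lambda_2+b_3\Lambda_3<\min\{0,\ rb_2\Lambda_1,\ r(b_2\Lambda_1+b_3\Lambda_2)\}.\tag{8}$$

### Proof of Lemma 3

The inequality is strict, so it suffices to achieve it with $b_1=0$ and then increase $b_1$ slightly.

If $\Lambda_1\Lambda_3>\Lambda_2^2$ for some $r$ and $s$, take $b_2=1$ and $-\Lambda_1/\Lambda_2<b_3<-\Lambda_2/\Lambda_3$. The left side of (8) is negative and the right side is zero.

Otherwise, $k\mapsto\log\Phi'(r^ks)$ is concave on $\mathbb Z$ for all $r$ and $s$. Fix $q\in(0,1)$ and take $r=q^{1/j}$ with $j\in\mathbb N$. Then $\Phi'(s)\Phi'(q^2s)\le\Phi'(qs)^2$. As $j\to\infty$, dominated convergence gives $\Phi'\to\phi'/(1-\gamma)$ pointwise. Hence the continuous function $g$ is midpoint concave, and so concave.

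Since (a) fails, $g$ decreases somewhere. Concavity then forces $\phi'(s)\to0$ as $s\to\infty$. With $s=r^{-2}$, we have $\Lambda_1=\gamma r\phi'(1/r)+\Lambda_2$ and $\Lambda_2\ge\gamma^2r^2\phi'(1)$. For small $r$, it follows that
$$\Lambda_2-r\Lambda_1\ge\gamma r^2\big[(1-r)\gamma\phi'(1)-\phi'(1/r)\big]>0 .$$
Now $b_2=-1$ and $b_3=0$ satisfy (8). $\square$

### Proof of Theorem 1

Suppose (a) holds. Then $\phi$ is convex, and Lemma 1 applies with $\bar z=\infty$. Let $(e_t,z_t,y_t)$ be the triples along a run. Lemmas 1 and 2 give
$$z_{t+1}\le ry_t+w_t,\qquad(1-r)e_t\le z_t-ry_t.\tag{9}$$
Summing and using $z_0\le e_0$ proves (b), which implies (c) and (d).

Suppose (a) fails, and take $r,s,b_1,b_2,b_3$ from Lemma 3. We construct a counterexample to (c) and (d) with a small parameter $\epsilon>0$.

*Step 1: An auxiliary system.* In $\mathbb R^3$, put
$$n_0=n_1=n_3=(1,0,0),\qquad n_2=-n_0,\qquad \nu=(0,0,1).$$
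Let $R$ be the rotation by $\pi/3$ about $\nu$. Fix $\theta\in(r,1)$ and let $q_k=\theta r^ks\,n_k$ for $k=0,1,2$.

Choose a smooth 1-Lipschitz function $S\ge|\cdot|$ on $\mathbb R^3$ that equals $|\cdot|$ outside the ball of radius $(1-\theta)r^2s/2$. For instance, convolve the absolute value on $\mathbb R$ with a narrow even probability density that is smooth and vanishes near zero, and evaluate the result at $|\xi|$. Define
$$G_k(\xi)=\big(r|q_k|+rS(\xi-q_k)+\epsilon r^{k+1}b_{k+1}\big)n_{k+1}\quad(k=0,1,2),\qquad G_3(\xi)=rR\xi .$$
Let $\chi_0,\dots,\chi_3$ be a smooth partition of unity on $\mathbb R$ with $\chi_k=1$ on $[k-\frac14,k+\frac14]$, and set
$$G(\xi,u)=\sum_{k=0}^3\chi_k(u)G_k(\xi)+h(u)\nu,\qquad h(u)=4s\sin^2(\pi u).$$
Each $G(\cdot,u)$ is $r$-Lipschitz. For $\mathbf u\in[0,3]^{\mathbb N}$, let
$$\xi_0=sn_0,\qquad \xi_{t+1}=G(\xi_t,u_t),\qquad J_\epsilon(\mathbf u)=\sum_{t\ge1}\gamma^t\phi(|\xi_t|).$$
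By the Lipschitz bound, $\xi_t$ and $\partial_\epsilon\xi_t$ are bounded uniformly in $t$, $\mathbf u$, and $\epsilon\in[0,1]$.

*Step 2: The minimizers at $\epsilon=0$.* The triangle inequality gives $|G_k(\xi)|\ge r|\xi|$, and the $\nu$-component of $\xi_t$ is always nonnegative. If $u_t$ is within $1/4$ of an integer, it follows that
$$|\xi_{t+1}|^2\ge r^2|\xi_t|^2+h(u_t)^2 .$$
Otherwise $|\xi_{t+1}|\ge h(u_t)\ge2s$. Hence $|\xi_t|\ge r^ts$ for all $t$.

Equality for all $t$ requires integer inputs. If $u_t=k\le2$, it also requires $q_k$ to lie on the segment $[0,\xi_t]$. This means that $\xi_t$ has direction $n_k$ and that $t\le k$. These conditions are also sufficient, because $S=|\cdot|$ near $\xi_t-q_k$ when they hold.

In particular, only input 3 is allowed for $t\ge3$. Listing the possibilities at $t=0,1,2$ shows that $J_0$ has exactly six minimizers. They are the following words, each continued by $3,3,\dots$, where $D=\partial_\epsilon J_\epsilon|_{\epsilon=0}$.

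| Word | $D$ |
|---|---|
| empty | $0$ |
| $1$ | $rb_2\Lambda_1$ |
| $1,2$ | $r(b_2\Lambda_1+b_3\Lambda_2)$ |
| $0$ | $b_1\Lambda_1$ |
| $0,1$ | $b_1\Lambda_1+b_2\Lambda_2$ |
| $0,1,2$ | $b_1\Lambda_1+b_2\Lambda_2+b_3\Lambda_3$ |

To compute $D$, note that along these words and for small $\epsilon$, an input $k\le2$ at time $t$ gives $|\xi_{t+1}|=r|\xi_t|+\epsilon r^{k+1}b_{k+1}$. Input 3 gives $|\xi_{t+1}|=r|\xi_t|$. The former therefore contributes $r^{k-t}b_{k+1}\Lambda_{t+1}$ to $D$. By (8), every word that minimizes $D$ among the six begins with $0$.

*Step 3: A control-affine model.* For $x=(\zeta,p,v)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$, define
$$\xi(x)=\zeta+G(p,v),\qquad F(x,u)=(0,\xi(x),u),\qquad \Theta(x)=\big(\xi(x),\epsilon^2p,\epsilon^2(v-3)\big).$$
The map $\Theta$ is a diffeomorphism of $\mathbb R^7$. Let $M=(\partial_x\Theta)^\top\partial_x\Theta$, so that $d(x,x')=|\Theta(x)-\Theta(x')|$. We have
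$$\Theta(F(x,u))=\big(G(\xi(x),u),\ \epsilon^2\xi(x),\ \epsilon^2(u-3)\big).$$
Thus Assumption 1 holds with $u'=u$ and factor $r'=r+\epsilon^2$, which is below one for small $\epsilon$. The reference is the equilibrium $x^*=(0,0,3)$ under input 3, where $\Theta(x^*)=0$.

Optimal policies exist, because the cost is continuous on the compact product space $[0,3]^{\mathbb N}$. From any state with $\xi(x)=sn_0$, the cost after time zero is the same function of $\mathbf u$. It equals $J_\epsilon(\mathbf u)+O(\epsilon^2)$, uniformly in $\mathbf u$.

*Step 4: The first optimal input.* Let $\mathbf u^\epsilon$ minimize this cost. Pass to a sequence $\epsilon\downarrow0$ along which $\mathbf u^\epsilon\to\mathbf u^\circ$ coordinatewise. Then
$$\frac{J_\epsilon(\mathbf u^\epsilon)-J_0(\mathbf u^\epsilon)}{\epsilon}\to D(\mathbf u^\circ).$$
Indeed, the $t$-th term is $C^1$ in $(\epsilon,u_0,\dots,u_{t-1})$ near the limit, since $\xi_t\ne0$ there. Its difference quotient is $O(\gamma^t)$ uniformly, so dominated convergence applies.

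Comparing $\mathbf u^\epsilon$ with any one of the six words $\mathbf v$ now gives
$$0\le J_0(\mathbf u^\epsilon)-\min J_0\le\epsilon\,[D(\mathbf v)-D(\mathbf u^\circ)+o(1)].$$
By continuity of $J_0$, the limit $\mathbf u^\circ$ is one of the six words. The same inequality shows that it minimizes $D$ among them. Hence $u_0^\epsilon\to0$.

Taking $\mathbf v=\mathbf u^\circ$ shows that $J_0(\mathbf u^\epsilon)-\min J_0=o(\epsilon)$. This difference is a sum of nonnegative terms, and its first term gives
$$\phi\Big(\sqrt{r^2s^2+h(u_0^\epsilon)^2}\Big)-\phi(rs)=o(\epsilon).$$
Since $\phi'(rs)>0$, we conclude that $h(u_0^\epsilon)^2=o(\epsilon)$.

*Step 5: The biased plant.* Let $\beta=sn_0-G(sn_0,u_0^\epsilon)$. Then
$$|\beta|^2=\big((1-r)s-\epsilon rb_1\big)^2+h(u_0^\epsilon)^2 .$$
Since $b_1>0$, a sufficiently small $\epsilon$ in our sequence satisfies
$$|\beta|=(1-r)s-\epsilon rb_1+o(\epsilon)<(1-r')s .$$
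The plant $x_{t+1}=F(x_t,u_t)+(\beta,0,0)$ has model error exactly $|\beta|$ at every state and input. The state $\bar x=(\beta,sn_0,u_0^\epsilon)$ has $\xi(\bar x)=sn_0$, so $u_0^\epsilon$ is an optimal input there. Under this input, the plant maps $\bar x$ to itself. Along the resulting constant run,
$$e_t\ge s>\frac{w_t}{1-r'}.$$
Both the tube property and the margin property fail for this $r'$-contractible model. $\square$

### Proof of Corollary 1

By exchangeability, the test score is at most $\mathbf Q$ with probability at least $1-\alpha$ [19]. On this event, $w_t\le\sqrt{\overline m}\,\Delta t\,\mathbf Q$ for all $t$. The tube property with $1-r=\lambda\Delta t$ gives the bound. $\square$

### Proof of Theorem 2

We have $A\ge4$ and $As^2/(1+s^2)\le\Psi(s)\le As^2$. Since $\Psi(\rho_*)=\gamma$, the bounds on $\rho_*$ follow.

The function $g(\tau)=\log2+\tau-2\log(1+\exp2\tau)$ is concave, and Lemma 1 applies with $\bar z=1/\sqrt3$. For $\rho\le\bar z$, induction along a run satisfying (5) gives
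$$y_t\le z_t\le\rho,\qquad z_{t+1}\le ry_t+w_t.\tag{10}$$

*Part (i).* The predicted state $\hat x=F(x_t,\pi_t(x_t))$ satisfies
$$\phi(e_{t+1}(\hat x))\le V_{t+1}(\hat x)=\Phi(ry_t)\le\Phi(r\rho)<1.$$
The triangle inequality gives the bound for $t\ge1$. The bound is at least $\rho$, so it also covers $t=0$.

*Part (ii).* The hypothesis implies $\rho^2\le1/4$, so (10) holds. We show that (3) holds whenever $z\le\rho$. We may assume $y<z$, since $y=z$ forces $e=z$. Put
$$N=\frac r{1-r},\qquad y=(1-\tau)z,\qquad\mu=\tau(2-\tau),\qquad\hat e=(1+N\tau)z .$$
Then (3) is equivalent to $e\le\hat e$. From (2) and $\Psi'(s)\le2As$,
$$\phi(e)-\phi(z)=\Psi(z)-\Psi(y)\le A(z^2-y^2)=Az^2\mu .$$
Using $\hat e^2-z^2=z^2N\tau(2+N\tau)$, we compute
$$\frac{Az^2\mu}{\phi(\hat e)-\phi(z)}=\frac AN(1+z^2)^2\,\frac{2-\tau}{2+N\tau}+Az^2(1+z^2)\mu.\tag{11}$$
The last term is at most $r\mu$ by hypothesis. Also $A/N\le r/(1+r)<1/2$, so $(A/N)(1+z^2)^2\le1$.

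The arithmetic–geometric mean inequality gives $N(2-\tau)(2+N\tau)\le(N+1)^2$. Therefore
$$1-\frac{2-\tau}{2+N\tau}=\frac{(N+1)\mu}{(2-\tau)(2+N\tau)}\ge\frac{N\mu}{N+1}=r\mu .$$
Thus (11) is at most one, and $e\le\hat e$. Now (9) holds along the run, so $\mathcal E(\rho)\le\rho$. The scalar example in Section III-C gives equality.

*Part (iii).* Write $c(x)=ap+\epsilon v$, so that the model is $F(x,u)=(c(x),u)$. The value function does not depend on time. An optimal input at $x$ minimizes
$$V(c,u)=\phi(|(c,u)|)+\gamma W(ac+\epsilon u),\qquad W(c):=\inf_uV(c,u),\tag{12}$$
with $c=c(x)$. Optimal policies exist by compactness. If $|c|\le\rho$, then $u=-ac/\epsilon$ is admissible. Since $W(0)=0$, this gives $W(c)<1$.

Scaling model trajectories by factors in $[-1,1]$ shows that $W$ is even and nondecreasing in $|c|$. Comparison with $u=0$ then shows that optimal inputs satisfy $|ac+\epsilon u|\le a|c|$. On the plant, $c_t=c(x_t)$ obeys
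$$c_{t+1}=ac_t+\epsilon u_t+a(1-r)\rho.\tag{13}$$
From $c_0=0$, induction gives $|c_t|\le r\rho$. Hence $W(c_t)<1$ for all $t$.

Fix $\bar c\in(r\rho_*,r\rho)$, so that $\Phi(\bar c)>1$. Choose an integer $K$ and then $\kappa>0$ such that
$$r\rho(1-2r^K)-\frac{\kappa}{1-r}>\bar c,\qquad (1-\gamma)(\Phi(\bar c)-1)>\frac{\kappa}{(1-r)(1-\gamma)}.\tag{14}$$
Call an input *large* if $|u|>\kappa/\epsilon$. We claim that, for small $\epsilon$, the input $u_t$ is large whenever $|c_t|\ge\bar c$.

Consider any model trajectory $(p_k,v_k)$ from $(c,u)$, where $|c|\ge\bar c$ and $u$ is not large. Let $j\in\{1,2,\dots,\infty\}$ be the first index with $|v_j|>\kappa/\epsilon$. Since $r^k-a^k\le(r-a)/(1-r)$, for $k<j$ we have
$$|p_k|\ge a^k\bar c-\frac\kappa{1-r}\ge r^k\bar c-\iota,\qquad \iota:=\frac{\kappa+\bar c(r-a)}{1-r}.$$
The function $\phi$ is increasing and 1-Lipschitz, and
$$\sum_{k<j}\gamma^k\phi(r^k\bar c)=\Phi(\bar c)-\gamma^j\Phi(r^j\bar c)\ge(1-\gamma^j)\Phi(\bar c).$$
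The trajectory therefore costs at least
$$(1-\gamma^j)\Phi(\bar c)+\gamma^j\phi(\kappa/\epsilon)-\frac{\iota}{1-\gamma}\ \ge\ (1-\gamma)\Phi(\bar c)+\gamma\phi(\kappa/\epsilon)-\frac\iota{1-\gamma}.$$
By (14), the last expression exceeds one for small $\epsilon$. Since $W(c_t)<1$, the claim follows.

If none of $u_t,\dots,u_{t+K-1}$ is large, then (13) gives
$$c_{t+K}\ge-a^Kr\rho+a(1-r)\rho\,\frac{1-a^K}{1-a}-\frac\kappa{1-r}.$$
For small $\epsilon$, this exceeds $\bar c$ by (14), so $u_{t+K}$ is large. Thus every $K+1$ consecutive inputs include a large one. Since $e_{t+1}\ge|u_t|$,
$$\bar e\ge\frac{\kappa}{(K+1)\epsilon}.$$

*Part (iv).* By (2) and (10),
$$\sum_{t<T}\phi(e_t)\le\Phi(z_0)+\sum_{t<T}\big[\Phi(ry_t+(1-r)\rho)-\gamma\Phi(ry_t)\big].$$
The function $\Phi$ is convex and increasing on $[0,\rho]$, so each bracket is nondecreasing in $y_t\in[0,\rho]$. At $y_t=\rho$ it equals $\phi(\rho)$. The upper average cost is therefore at most $\phi(\rho)$. $\square$

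### Proof of Theorem 3

Rescale so that $\sup\phi=1$. Equation (12) holds with stage cost $\phi(\ell(c,u))$, and now $W(c)<1$ for every $c$.

The stage cost is continuous and tends to one at infinity, so it is uniformly continuous. Since the model contracts under equal inputs, $V$ is continuous. Also $\liminf_{|u|\to\infty}V(c,u)\ge1>W(c)$, so optimal inputs exist.

For an optimal input $u$, put $c'=ac+\epsilon u$. We have $|c'|\le|(c,u)|$ and $W(c')\ge\phi(\sqrt{\underline m}|c'|)$. Hence
$$1>V(c,u)\ge(1+\gamma)\,\phi(\sqrt{\underline m}\,|c'|),$$
and so $|c'|\le L:=\phi^{-1}(1/(1+\gamma))/\sqrt{\underline m}$.

On the plant, $c_{t+1}=c'_t+a\eta v_t$ and $v_{t+1}=(c_t'-ac_t)/\epsilon$. Therefore
$$|c_{t+2}|\ge\frac{a\eta}\epsilon\big(a|c_t|-L\big)-L.$$
If $|c_t|\ge2L/a$, this gives
$$|c_{t+2}|\ge\Big(\frac{a^2\eta}{2\epsilon}-\frac12\Big)|c_t|\ge2|c_t|.$$
Every run with $|c(x_0)|>2L/a$ thus satisfies $|x_{2k}|\ge|c_{2k}|\ge2^k|c(x_0)|$. $\square$
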